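# Strong Gaussian approximation of sample covariance matrices in operator norm, with an error of the order of the trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ Wishart matrix with $n$ degrees of freedom is close in total variation to a symmetric matrix-variate normal matrix only when $n\gg d^3$. We show that in operator norm a normal approximation holds, up to logarithmic factors, as soon as $n$ exceeds the effective rank of the covariance matrix $S$. The partial sums of $X_iX_i^\top-S$ can be coupled with a Gaussian random walk, simultaneously for all sample sizes up to $n$, with an error of $\operatorname{tr}(S)$ times a power of a logarithm. This holds for uniformly log-concave populations and for populations with independent, possibly discrete, subexponential principal components. For an arbitrary log-concave population, it holds with $d\|S\|$ in place of the trace. A lower bound shows that the trace is the correct scale, and for the standard Wishart process we find the exact order of the optimal error. We give applications to Lipschitz statistics and to matrix functions of sample covariances.

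*Keywords:* effective rank, log-concave distribution, matrix-variate normal, sample covariance, strong approximation, Wishart distribution.

*2020 MSC:* Primary 62E20; Secondary 60F17, 60B20, 62H10.

## 1. Introduction

Fix integers $d\ge1$ and $n\ge2$, and equip the space $\mathcal S^d$ of real symmetric $d\times d$ matrices with the inner product $\operatorname{tr}(AB)$. Let $X,X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^d$ whose covariance matrix $S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $Z_1,\dots,Z_n$ be i.i.d. centered Gaussian elements of $\mathcal S^d$ with the same covariances as $XX^\top$. Define

$$W_k=\sum_{i\le k}(X_iX_i^\top-S),\qquad G_k=\sum_{i\le k}Z_i,\qquad \Delta_n=\max_{k\le n}\|W_k-G_k\|,$$

where $\|\cdot\|$ is the operator norm. The sample covariance matrix is $\widehat S_n=S+W_n/n$. For a Gaussian population, $W_n$ is a centered Wishart matrix and $G_n$ has the corresponding symmetric matrix-variate normal (SMN) distribution. We ask how small $\Delta_n$ can be made by a *coupling*, that is, by a joint construction of $(X_i)$ and $(Z_i)$.

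Ouimet [20] expanded the ratio of the Wishart and SMN densities, gave the total variation bound $Cd^{3/2}/\sqrt n$, and proposed studying statistics of sample covariances through their Gaussian analogues. In total variation, this approach requires $n\gg d^3$ [3, 11]. Yet for a Gaussian population, $\widehat S_n$ is consistent in relative operator norm as soon as $n$ is large compared with the effective rank $r(S)=\operatorname{tr}(S)/\|S\|$. The typical size of $\|W_n\|$ is then $\|S\|\sqrt{n\,r(S)}$; see Koltchinskii and Lounici [14].

The couplings that we know of do not reach this range. Take $S=I_d$, so that a useful error must be smaller than $\sqrt{nd}$.

- At the single time $n$, Mikulincer [19] obtains a Frobenius error of order $d^{3/2}$, up to logarithms, for certain smooth product laws and unconditional uniformly log-concave laws. As an operator norm bound, this is useful when $n\gg d^2$. See also Gaunt and Ouimet [10] for the Wishart law.
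- The multivariate versions of the Komlós–Major–Tusnády (KMT) theorem [15] surveyed in [22] lose large powers of the dimension. The sequential coupling of Mies and Steland [18], applied to vectorized matrices, has an error of about $d^{3/2}n^{1/4}$ and so needs $n\gg d^4$. The dimension-free error bound of Fang, Su, Wang and Wang [9] also grows like $n^{1/4}$.
- Brailovskaya and van Handel [2] compare the spectrum of a sum of independent matrices with that of its Gaussian analogue, but they do not couple the matrices.

The main goal of this paper (Theorem 1) is to construct a coupling for which $\Delta_n$ is at most $\operatorname{tr}(S)$, up to logarithms. In particular,

$$\widehat S_n=S+\frac{G_n}{n}+\text{a remainder of operator norm at most about }\|S\|\,\frac{r(S)}n .$$

For Gaussian data and the single time $n$, such a statement can be read off the Bartlett decomposition. That argument gives neither the sequential result nor the non-Gaussian one.

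The proof starts from the martingale embedding of Eldan, Mikulincer and Zhai [7], driven by Eldan's stochastic localization [5]; see also [8]. We combine it with three ingredients:

- an operator norm bound for the square root of a sum of independent positive operators, with no nondegeneracy assumption;
- the binary tree encoding of partial sums, familiar from continual counting [4];
- time-dependent weights, which exploit the fact that localization reveals the large principal components first.

Section 2 states the results, Section 3 gives two applications, and Section 4 contains the proofs. Two lemmas are deferred to Appendix A.

**Remark 1 (Notation).** We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, and for linear maps between Euclidean spaces such as $\mathcal S^d$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a real random variable, $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. The positive constants $c$ and $C$ may change between occurrences and depend only on the constant $K$ below. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

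## 2. Main results

Let $K\ge1$. We use one of the following assumptions.

- **(A)** $X$ has a density $e^{-V}$ such that $V(x)-x^\top S^{-1}x/(2K^2)$ is convex. Every Gaussian population qualifies, with $K=1$.
- **(B)** The coordinates $X^{(j)}$ of $X$ in some orthonormal basis are independent, and $[X^{(j)}]_q\le Kq\,[X^{(j)}]_2$ for all $q\ge2$.
- **(C)** $X$ has a log-concave density.

Let $m\le d$ be the least positive integer such that $\sum_{j>m}\lambda_j\le n^{-2}\operatorname{tr}(S)$. Put

$$(\tau,\ell)=\big(\operatorname{tr}(S),\ \log(2nm)\big)\ \text{ under (A) or (B)},\qquad(\tau,\ell)=\big(d\|S\|,\ \log(2nd)\big)\ \text{ under (C)}.$$

**Theorem 1.** *Under (A), (B) or (C), there is a coupling such that*

$$[\Delta_n]_2\le C\tau\ell^{10}\qquad\text{and}\qquad\mathbb P\big(\Delta_n>C\tau\ell^{10}\big)\le1/n .$$

No relation between $n$ and $d$ is assumed, and the covariance of $XX^\top$ may be singular. Under (A) or (B), the ambient dimension does not appear. For instance, $\ell$ is of order $\log n$ when the eigenvalues decay at a summable polynomial rate.

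The next result shows that the scale $\tau$ is correct for each population, and not only in the worst case. Its hypothesis follows from each of (A), (B) and (C), with a different $K$.

**Theorem 2.** *Assume that $[\langle X,u\rangle]_8\le K[\langle X,u\rangle]_2$ for all $u\in\mathbb R^d$. For every coupling and every $3\le j\le\min(n,d)$,*

$$\big[\|W_n-G_n\|\big]_2\ge c\,j\lambda_j\qquad\text{and}\qquad[\Delta_n]_2\ge c\,j\lambda_j\sqrt{\log(en/j)} .$$

*In particular, $[\|W_n-G_n\|]_2\ge c\operatorname{tr}(S)/\log d$ whenever $n\ge d$ and $r(S)\ge3$.*

For the standard Wishart process, the second lower bound is attained.

**Theorem 3.** *If $X\sim\mathcal N_d(0,I_d)$ and $3\le d\le n\le e^d$, then*

$$\inf_{\text{couplings}}[\Delta_n]_2\asymp d\sqrt{\log(en/d)} .$$

**Remark 2.** Theorem 1 cannot follow from a bound on the size of the summands. Let $X=\sqrt{d/2}\,(\pm e_i\pm e_j)$, with uniform signs and a uniform pair $i\ne j$. Then $S=I_d$ and $|X|^2=d$. The off-diagonal entries of $W_n$ lie in $(d/2)\mathbb Z$, while those of $G_n$ have variance at least $n/2$. For $n\ge d^2$, every coupling therefore has $\mathbb E\|W_n-G_n\|_F^2\ge cd^4$, and hence $[\Delta_n]_2\ge cd^{3/2}$.

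**Remark 3.** We have not optimized the exponent $10$. We do not know whether $\tau=\operatorname{tr}(S)$ is possible under (C), or whether Theorem 1 extends to all sub-Gaussian populations.

## 3. Applications

### 3.1. Lipschitz statistics and probability metrics

One coupling controls all statistics that are stable in operator norm.

**Corollary 1.** *Assume (A), (B) or (C), and put $\varepsilon=C\tau\ell^{10}/\sqrt n$. Let $\Phi:(\mathcal S^d)^n\to\mathbb R$ be $1$-Lipschitz for the norm $\max_k\|H_k\|$. Write $\Phi_W=\Phi((W_k/\sqrt n)_k)$ and $\Phi_G=\Phi((G_k/\sqrt n)_k)$. Then, for all $x\in\mathbb R$,*

$$\mathbb P(\Phi_G\le x-\varepsilon)-1/n\le\mathbb P(\Phi_W\le x)\le\mathbb P(\Phi_G\le x+\varepsilon)+1/n .$$

*If moreover $S=I_d$ and $3\le d\le n$, the quadratic Wasserstein distance in operator norm between $W_n/\sqrt n$ and $Z_1$ lies between $cd/\sqrt n$ and $Cd\,\ell^{10}/\sqrt n$.*

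This is immediate from Theorems 1 and 2. It covers the eigenvalues of $\widehat S_n$, its sparse eigenvalues, and their semidefinite relaxations. Up to a factor $2$, it also covers the change-point statistic $n^{-1/2}\max_k\|W_k-(k/n)W_n\|$.

Up to logarithms, the standard Wishart law thus has three thresholds:

- The coupling error is negligible relative to $\|W_n\|$ when $n\gg d$.
- The Wasserstein distance above tends to zero when $n\gg d^2$.
- The total variation tends to zero when $n\gg d^3$.

### 3.2. Matrix functions of sample covariances

A question left open in [20] is to compare the density of a transformed Wishart matrix with that of its delta method limit. For smooth matrix functions, we obtain a comparison at the level of couplings.

**Corollary 2.** *Assume (A), (B) or (C), and $\|S\|\le1$. Let $h(x)=\int e^{isx}\mu(\mathrm ds)$ be real valued, where $\mu$ is a finite complex measure with $\int(|s|+s^2)\,|\mu|(\mathrm ds)\le1$. Let $Dh(S)$ be the derivative at $S$ of the matrix function $H\mapsto h(H)$. Under the coupling of Theorem 1, with probability at least $1-2/n$,*

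$$\big\|h(\widehat S_n)-h(S)-Dh(S)(G_n/n)\big\|\le C\tau\ell^{10}/n .$$

## 4. Proofs

**Proof of Theorem 1.** Under (A) or (B), rotate and rescale so that $S=\operatorname{diag}(\lambda_j)$ and $\operatorname{tr}(S)=1$. Under (B), we use the basis of independent coordinates. Under (C), replace $X$ by $(dS)^{-1/2}X$, so that the covariance becomes $I_d/d$, and take $m=d$. Undoing this substitution multiplies operator norms by at most $\tau$.

We may thus assume that $\operatorname{tr}(S)=\tau=1$. By Borell's lemma for log-concave laws, or by Minkowski's inequality under (B),

$$[\,|X|\,]_q\lesssim q,\qquad q\ge2. \tag{1}$$

Put $t_*=n^2m$ and $p=8\ell$, so that $e^{-p/2}\le1/(n^2t_*)$.

*Step 1: a martingale representation.* Let $\theta_t=tX+B'_t$, where $B'$ is an independent standard Brownian motion in $\mathbb R^d$. Write $\mathbb E_t$ and $\operatorname{Cov}_t$ for conditioning on $(\theta_s)_{s\le t}$. The conditional law of $X$ has a density proportional to $\exp(\langle\theta_t,x\rangle-t|x|^2/2)$ with respect to the law of $X$. Define

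$$a_t=\mathbb E_tX,\qquad A_t=\operatorname{Cov}_t(X),\qquad\Gamma_tv=\operatorname{Cov}_t\big(XX^\top,\langle X,v\rangle\big),$$

so that $\Gamma_t$ maps $\mathbb R^d$ to $\mathcal S^d$. By the filtering equations underlying stochastic localization, $B_t=\theta_t-\int_0^ta_s\,\mathrm ds$ is a Brownian motion in this filtration, and

$$\mathrm da_t=A_t\,\mathrm dB_t,\qquad\mathrm d\,\mathbb E_t[XX^\top]=\Gamma_t\,\mathrm dB_t. \tag{2}$$

Introduce the weights

$$\omega_j(t)=\frac{t\lambda_j}{1+t\lambda_j},\qquad\Omega_t=\operatorname{diag}\big(\omega_j(t)^{-1/2}\big),\qquad\Psi_t(H)=\Omega_tH\Omega_t .$$

The map $\Psi_t^{-1}$ multiplies the $(i,j)$ entry by $(\omega_i\omega_j)^{1/2}$, so $\|\Psi_t^{-1}\|\le\min(1,t)$. By Lemma 1, with $\Lambda=C\ell^{13/2}$,

$$\big[\|\Psi_t\Gamma_t\|\big]_p\le\frac\Lambda t,\qquad\big[\|\Psi_t\Gamma_t\|_F\big]_p\le\frac{\Lambda\sqrt{1+t}}t,\qquad0<t\le t_*. \tag{3}$$

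*Step 2: truncation.* Let $\gamma_t=e\Lambda/t$. Set $\widetilde\Gamma_t=\Gamma_t$ if $\|\Psi_t\Gamma_t\|\le\gamma_t$ and $\|\Psi_t\Gamma_t\|_F\le\gamma_t\sqrt{1+t}$, and set $\widetilde\Gamma_t=0$ otherwise. By (3), the second case has probability at most $2e^{-p}$. Write

$$XX^\top-S=\widetilde\xi+\zeta,\qquad\widetilde\xi=\int_0^{t_*}\widetilde\Gamma_t\,\mathrm dB_t,\qquad\zeta=\int_0^{t_*}(\Gamma_t-\widetilde\Gamma_t)\,\mathrm dB_t+\big(XX^\top-\mathbb E_{t_*}[XX^\top]\big).$$

The two integrands have disjoint supports, and the last term is conditionally centered at time $t_*$. Hence $\widetilde\xi$ and $\zeta$ are uncorrelated.

From (3) we get $[\|\Gamma_t\|_F]_4\le\sqrt2\Lambda$. By Itô's isometry and the Cauchy–Schwarz inequality, the integral in $\zeta$ has mean squared Frobenius norm at most $Ct_*\Lambda^2e^{-p/2}\lesssim\Lambda^2/n^2$.

For the last term, put $a=a_{t_*}$. Comparison with the best linear predictor gives

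$$\mathbb E|X-a|^2\le\sum_j\frac{\lambda_j}{1+t_*\lambda_j}\le\frac m{t_*}+\frac1{n^2}=\frac2{n^2}.$$

Splitting according to whether $|X|+|a|\le Cp$, and using (1), we obtain

$$\mathbb E\|XX^\top-\mathbb E_{t_*}[XX^\top]\|_F^2\le\mathbb E\|XX^\top-aa^\top\|_F^2\le\mathbb E\big[(|X|+|a|)^2|X-a|^2\big]\lesssim\frac{p^2}{n^2}+e^{-p/2}.$$

Thus $\mathbb E\|\zeta\|_F^2\lesssim\Lambda^2/n^2$. Take independent copies of all these objects, indexed by $i\le n$. Doob's inequality gives

$$\mathbb E\max_{k\le n}\Big\|\sum_{i\le k}\zeta_i\Big\|_F^2\lesssim\frac{\Lambda^2}n. \tag{4}$$

The same bound holds for a Gaussian walk whose steps have the covariance of $\zeta$. We will add an independent walk of this kind at the end. It remains to approximate $\widetilde W_k=\sum_{i\le k}\widetilde\xi_i$.

*Step 3: the coupling.* Let $L=1+\lfloor\log_2n\rfloor$. Let $\mathcal D$ be the family of dyadic intervals $\{(r-1)2^j+1,\dots,r2^j\}$, with $0\le j<L$, that meet $\{1,\dots,n\}$. Let $b_i\in\mathbb R^{\mathcal D}$ be the indicator of the intervals containing $i$. The binary expansion of $k$ partitions $\{1,\dots,k\}$ into at most $L$ members of $\mathcal D$, and we let $u_k$ be their indicator. Then

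$$|b_i|^2=L,\qquad|u_k|^2\le L,\qquad\langle u_k,b_i\rangle=\mathbf 1_{\{i\le k\}}. \tag{5}$$

Let $F=\mathbb R^{\mathcal D}\otimes\mathcal S^d$. Define $\Theta_t:(\mathbb R^d)^n\to F$ and two operators on $F$ by

$$\Theta_t(v_1,\dots,v_n)=\sum_ib_i\otimes\Psi_t\widetilde\Gamma_{i,t}v_i,\qquad T_t=\Theta_t\Theta_t^*=\sum_ib_ib_i^\top\otimes\Psi_t\widetilde\Gamma_{i,t}\widetilde\Gamma_{i,t}^*\Psi_t,\qquad\overline T_t=\mathbb ET_t .$$

Write the polar decomposition as $\Theta_t=T_t^{1/2}U_t$, where $U_tU_t^*$ is the projection onto the range of $T_t$. Let $\mathbf B=(B_1,\dots,B_n)$, let $\beta'$ be an independent standard Brownian motion in $F$, and put

$$\mathrm d\beta_t=U_t\,\mathrm d\mathbf B_t+(I-U_tU_t^*)\,\mathrm d\beta'_t .$$

By Lévy's criterion, $\beta$ is a standard Brownian motion in $F$. By (5),

$$\widetilde W_k=\int_0^{t_*}(u_k^\top\otimes\Psi_t^{-1})\,T_t^{1/2}\,\mathrm d\beta_t .$$

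Define

$$\widetilde G_k=\int_0^{t_*}(u_k^\top\otimes\Psi_t^{-1})\,\overline T_t^{1/2}\,\mathrm d\beta_t .$$

The integrand is deterministic, so $(\widetilde G_k)$ is Gaussian. By (5) again, $\operatorname{Cov}(\widetilde G_k,\widetilde G_l)=\min(k,l)\operatorname{Cov}(\widetilde\xi)$. Thus $(\widetilde G_k)$ is the required Gaussian walk.

*Step 4: the error.* Put $R_t=T_t^{1/2}-\overline T_t^{1/2}$ and $N=n(1+t_*)$. The operator $T_t/(L\gamma_t^2)$ is a sum of independent positive operators of norm at most $1$, and its trace is at most $N$. Since $L$ and $\log N$ are at most $C\ell$, Lemma 2 gives

$$\mathbb P(\|R_t\|>\delta_t)\le N^{-4},\qquad\delta_t=C\ell^2\Lambda/t .$$

Split $\widetilde W_k-\widetilde G_k=E_k+E'_k$ by restricting the integrand to $\{\|R_t\|\le\delta_t\}$ and to its complement, respectively. We have $\|R_t\|_F^2\le\operatorname{tr}T_t+\operatorname{tr}\overline T_t\le2LN\gamma_t^2$. Therefore

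$$\sum_{k\le n}\mathbb E\|E'_k\|_F^2\le n\int_0^{t_*}L\min(1,t)^2\cdot2LN\gamma_t^2\cdot N^{-4}\,\mathrm dt\lesssim\frac{\ell^2\Lambda^2}n. \tag{6}$$

The martingale defining $E_k$ has an instantaneous covariance $\Sigma_t$ bounded by the deterministic operator $L\delta_t^2\Psi_t^{-2}$. We use the completion argument found, for example, in [6]. Add to $E_k$ the integral of $(L\delta_t^2\Psi_t^{-2}-\Sigma_t)^{1/2}$ against an independent Brownian motion in $\mathcal S^d$. The added term is conditionally centered, and the sum is a Gaussian matrix $H$ with covariance $L\int_0^{t_*}\delta_t^2\Psi_t^{-2}\,\mathrm dt$. Jensen's inequality gives $[\|E_k\|]_p\le[\|H\|]_p$.

The entries of $H$ are independent up to symmetry. Since $\lambda/(1+t\lambda)\le\min\{\lambda,1/(1+t)\}$ for $\lambda\le1$,

$$\operatorname{Var}(H_{ij})\lesssim\ell^5\Lambda^2\int_0^{t_*}\frac{\lambda_i\lambda_j\,\mathrm dt}{(1+t\lambda_i)(1+t\lambda_j)}\lesssim\ell^6\Lambda^2\min(\lambda_i,\lambda_j).$$

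Latała's inequality [16], applied to the two triangular halves of $H$, states that

$$\mathbb E\|H\|\lesssim\max_i\Big(\sum_j\mathbb EH_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EH_{ij}^4\Big)^{1/4}.$$

Here $\sum_j\min(\lambda_i,\lambda_j)\le1$ and $\sum_{i,j}\min(\lambda_i,\lambda_j)^2\le\sum_{i,j}\lambda_i\lambda_j=1$. Hence $\mathbb E\|H\|\lesssim\ell^3\Lambda$, and Gaussian concentration yields

$$\Big[\max_{k\le n}\|E_k\|\Big]_p\le n^{1/p}\big[\|H\|\big]_p\lesssim\sqrt p\,\ell^3\Lambda\lesssim\ell^{10}. \tag{7}$$

Combining (4), (6) and (7) proves the bound on $[\Delta_n]_2$. Markov's inequality, applied to each of the three, proves the probability bound. ∎

**Proof of Theorem 2.** Project onto the first $j$ eigenvectors of $S$ and standardize. This maps $X$ to a vector $x\in\mathbb R^j$ with identity covariance. It maps $W_k-G_k$ to a matrix $E_k\in\mathcal S^j$ with

$$\|E_k\|_F^2\le j\lambda_j^{-2}\|W_k-G_k\|^2. \tag{8}$$

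Write $\xi_i=x_ix_i^\top-I_j$, and let $z_i$ be the image of $Z_i$. For weights $w_i\ge0$, put

$$U=\sum_iw_i\xi_i,\qquad V=\sum_iw_iz_i,\qquad s_q=\sum_iw_i^q .$$

As in [3], we distinguish the two laws by a cubic statistic. The identity $y^3-y_0^3-3y_0^2(y-y_0)=(y-y_0)^2(y+2y_0)$, used with $y=|x|^2-1$ and $y_0=j-1$, shows that

$$\mathbb E\operatorname{tr}\xi_1^3=\mathbb E(|x|^2-1)^3-(j-1)\ge j(j-1)(j-2).$$

Thus $\mathbb E\operatorname{tr}U^3\ge cs_3j^3$, whereas $\mathbb E\operatorname{tr}V^3=0$.

The moment assumption gives $\|\mathbb E\xi_1^2\|\lesssim j$ and $\mathbb E\operatorname{tr}\xi_1^4\lesssim j^4$. Expand the fourth powers and use $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A,B$. This gives

$$\mathbb E\operatorname{tr}U^4+\mathbb E\operatorname{tr}V^4\le s_4\,\mathbb E\operatorname{tr}\xi_1^4+6s_2^2\operatorname{tr}\big((\mathbb E\xi_1^2)^2\big)\lesssim s_4j^4+s_2^2j^3 .$$

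Since $\operatorname{tr}U^3-\operatorname{tr}V^3=\operatorname{tr}\{(U-V)(U^2+UV+V^2)\}$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|U-V\|_F^2\ge\frac{c\,s_3^2\,j^3}{s_4\,j+s_2^2}. \tag{9}$$

With all weights equal to $1$, the right side is at least $cj^3$. By (8), this proves the first bound. It also proves the second when $n<4j$.

Suppose that $n\ge4j$, and let $r\in[j,n/2]$ be a power of two. For a dyadic interval $I\subset\{1,\dots,n\}$ of length $2r$, let $h_I$ equal $-(2r)^{-1/2}$ on its left half, $(2r)^{-1/2}$ on its right half, and $0$ elsewhere. Then $\sum_kh_I(k)E_k=U-V$ for the weights $w_i=\sum_{k\ge i}h_I(k)$.

These weights form a tent of height $\sqrt{r/2}$ over $I$. Hence $s_q\asymp r^{1+q/2}$ for $q=2,3,4$, and the right side of (9) is at least $crj^3$. There are at least $n/(4r)$ such intervals for each $r$, and at least $c\log(en/j)$ values of $r$. The functions $h_I$ are orthonormal, so Bessel's inequality gives

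$$\sum_{k\le n}\mathbb E\|E_k\|_F^2\ge c\,nj^3\log(en/j).$$

The second bound follows from (8). Finally, if $r(S)\ge3$, then $\operatorname{tr}(S)/3\le\sum_{j\ge3}\lambda_j\le(\log d)\max_{j\ge3}j\lambda_j$, which gives the last assertion. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2 with $j=d$. For the upper bound, we turn a Stein identity into a velocity field, following Ledoux, Nourdin and Peccati [17]. The identity determines only the symmetric part of a certain operator. We choose the antisymmetric part so as to keep the partial sums small.

Let $J\ge0$ be the least integer with $2^Jd\ge n$. Extend the samples to size $2^Jd$ and divide them into consecutive blocks of size $d$. Let $\eta_i$ and $z_i$, for $i\le2^J$, be the increments of $W$ and $G$ over the blocks. We use two standard bounds:

$$\big[\|W_k\|\big]_{2d}\lesssim\sqrt{kd}\quad(k\ge d),\qquad\big[\|H\|\big]_{2d}\lesssim\sigma\sqrt d. \tag{10}$$

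The second holds for every centered Gaussian $H\in\mathcal S^d$ with covariance at most $\sigma^2I$. Since $2^J\le2e^d$, taking a maximum over blocks changes a bound in $[\cdot]_{2d}$ by only a constant factor.

Inside block $i$, the process $W$ moves by at most $\|\eta_i\|+2d$. The movement of $G$ is controlled by (10) and Doob's inequality. These movements contribute at most $Cd$ to $[\Delta_n]_2$. It therefore suffices to couple $\eta=(\eta_i)$ with $z=(z_i)$, and to fill in the blocks by their conditional laws.

*Step 1: a velocity field.* Each $z_i$ has covariance $2dI$. Let $D$ be the block diagonal operator on $(\mathcal S^d)^{2^J}$ with blocks $D_i(H)=\eta_iH+H\eta_i$. For smooth compactly supported $f$, Gaussian integration by parts in the underlying vectors gives

$$\mathbb E\langle\eta,\nabla f(\eta)\rangle=\mathbb E\operatorname{tr}\{(2dI+D)\nabla^2f(\eta)\}.$$

Let $P_j$, for $0\le j\le J$, average a sequence over the dyadic intervals of length $2^j$, and put $P_{J+1}=0$. Define

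$$M=\sum_{j=0}^J(P_j-P_{j+1})\,D\,(P_j+P_{j+1}).$$

The sum $M+M^*$ telescopes to $2D$. Take $\eta$ and $z$ independent, and let $Y_t=\sqrt t\,\eta+\sqrt{1-t}\,z$. The identity above and integration by parts in $z$ give

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(Y_t)=\frac12\mathbb E\operatorname{tr}\{D\,\nabla^2f(Y_t)\}=\mathbb E\langle\nabla f(Y_t),v_t(Y_t)\rangle,\qquad v_t(Y_t)=\frac{\mathbb E[Mz\mid Y_t]}{4d\sqrt{1-t}} .$$

We have $\int_0^1\mathbb E|v_t(Y_t)|\,\mathrm dt<\infty$. For such a solution of the continuity equation, the superposition principle [1, Theorem 3.4] provides a random absolutely continuous path $(y_t)$ with $\dot y_t=v_t(y_t)$ and with $y_t$ distributed as $Y_t$. Its endpoints couple $z$ with $\eta$.

For a sequence $y$, write $\nu(y)=\max_k\|\sum_{i\le k}y^{(i)}\|$, where $y^{(i)}$ is its $i$th term. The inequalities of Minkowski and Jensen give

$$[\nu(y_1-y_0)]_2\le\frac{[\nu(Mz)]_2}{2d}. \tag{11}$$

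*Step 2: the partial sums of $Mz$.* Fix $k$. The sequence $(P_j-P_{j+1})\mathbf 1_{\{1,\dots,k\}}$ is supported on at most two dyadic intervals $I$ of length $2^j$. On each of them it takes a constant value $c_I\in[-1,1]$. Summing over these intervals, for all $j$, we obtain

$$\sum_{i\le k}(Mz)_i=\sum_Ic_I\,D_I\Big(\sum_i\varphi_I(i)z_i\Big),\qquad D_I=\sum_{i\in I}D_i,\qquad\varphi_I=\frac{\mathbf 1_I}{|I|}+\frac{\mathbf 1_{I^+}}{|I^+|}.$$

Here $I^+$ is the parent of $I$, and the second term of $\varphi_I$ is omitted for the full interval.

Given $\eta$, this matrix is centered Gaussian. We have $0\le\langle\varphi_I,\varphi_{I'}\rangle\le3/\max(|I|,|I'|)$, and at most two intervals have any given length. Schur's test therefore bounds its conditional covariance by $\sigma_k^2$ times the identity, where

$$\sigma_k^2=Cd\sum_I\frac1{|I|}\Big\|\sum_{i\in I}\eta_i\Big\|^2 .$$

The first bound in (10) gives $[\sigma_k]_{2d}\lesssim d^{3/2}\sqrt{J+1}$. The second then gives $[\nu(Mz)]_{2d}\lesssim d^2\sqrt{J+1}$. Since $J+1\lesssim\log(en/d)$, the result follows from (11). ∎

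**Proof of Corollary 2.** By Duhamel's formula, the first two derivatives of $H\mapsto e^{isH}$ are bounded, for the operator norm, by $|s|$ and $s^2$. The quantity to be estimated is therefore at most $\Delta_n/n+\|G_n\|^2/(2n^2)$.

In each of the three cases,

$$\operatorname{Var}(X^\top HX)\lesssim\ell\,\|S^{1/2}HS^{1/2}\|_F^2 .$$

Under (B), this follows by expanding the quadratic form. Under (A) and (C), it follows from the Poincaré inequalities recalled in Appendix A, applied to $S^{-1/2}X$. Gaussian comparison, Chevet's inequality and Gaussian concentration now give $\|G_n\|^2\lesssim n\ell^2\|S\|\operatorname{tr}(S)$ with probability at least $1-1/n$. Theorem 1 completes the proof. ∎

## Appendix A. Technical computations

The first lemma supplies the bounds (3) in the proof of Theorem 1. The Poincaré constant of a law is the least $\kappa$ such that $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2$ for all smooth $f$. We need three known facts.

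1. If a law has density $e^{-V}$ with $V(x)-\alpha|x|^2/2$ convex, its Poincaré constant is at most $1/\alpha$ (Brascamp–Lieb; see [12, (1.7)]).
2. A log-concave law on $\mathbb R^d$ with covariance $A$ has Poincaré constant at most $C\log(2d)\|A\|$ [12, Theorem 1.2].
3. For a log-concave law with identity covariance, the conditional covariance $A'_s$ at localization time $s$ satisfies $\mathbb P(\|A'_s\|\ge2)\le e^{-c/s}$ for $s\le c/\log^2(2d)$. This is [13, Section 5], combined with [12, Theorem 1.2 and (3.14)].

**Lemma 1.** *With the normalization and notation of the proof of Theorem 1, the bounds (3) hold with $\Lambda=C\ell^{13/2}$.*

**Proof.** Put $q=2p$. Since $\Omega_t^2=I+(tS)^{-1}$, we have $|\Omega_ta_t|^2=|a_t|^2+|S^{-1/2}a_t|^2/t$. Itô's formula gives the standard bound

$$\Big[\Big|\int_0^t\sigma_s\,\mathrm dB_s\Big|\Big]_q^2\le q\int_0^t\big[\|\sigma_s\|_F\big]_q^2\,\mathrm ds .$$

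Together with (1) and (2), it implies

$$\big[|\Omega_ta_t|\big]_q\lesssim q+\sqrt q\,\sup_{s\le t}\big[\|S^{-1/2}A_s\|_F\big]_q. \tag{12}$$

*Cases (A) and (C).* We claim that the conditional law of $\Omega_tX$ has Poincaré constant at most $\rho_t/t$, where $[\rho_t]_q\lesssim\ell^3$.

Under (A), the conditional potential of $X$ has Hessian at least $K^{-2}S^{-1}+tI\succeq K^{-2}t\,\Omega_t^2$, in the sense of convex functions. By fact 1, we may take $\rho_t=K^2$.

Under (C), we have $S=I_d/d$ and $A_t=A'_s/d$ with $s=t/d$. By fact 2, we may take $\rho_t=C\log(2d)(1+s)\|A'_s\|$. Fact 1 gives $\|A'_s\|\le1/s$, which proves the claim when $s>c/\log^2(2d)$. For smaller $s$, fact 3 gives $[\|A'_s\|]_q\le2+s^{-1}e^{-c/(qs)}\lesssim q$, and the claim follows again.

Testing the Poincaré inequality on linear functions gives $A_t\preceq\rho_tS(I+tS)^{-1}$. Hence

$$\|A_t\|\le\frac{\rho_t}{1+t},\qquad\operatorname{tr}A_t\le\rho_t,\qquad\|S^{-1/2}A_t\|_F\le\rho_t .$$

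By (12), $[|\Omega_ta_t|]_q\lesssim\ell^{7/2}$. Testing on quadratic forms with $\|H\|_F=1$ gives

$$\operatorname{Var}_t(X^\top\Omega_tH\Omega_tX)\le\frac{4\rho_t}t\,\mathbb E_t|H\Omega_tX|^2\le\frac{4\rho_t}t\Big(|\Omega_ta_t|^2+\frac{\rho_t}t\Big).$$

By the Cauchy–Schwarz inequality, $\|\Psi_t\Gamma_tv\|_F^2$ is at most the right side multiplied by $v^\top A_tv$. Consequently,

$$\max\Big\{\|\Psi_t\Gamma_t\|^2,\ \frac{\|\Psi_t\Gamma_t\|_F^2}{1+t}\Big\}\le\frac{4\rho_t^2\,(|\Omega_ta_t|^2+\rho_t)}{t^2}.$$

Hölder's inequality gives (3).

*Case (B).* The coordinates remain independent under $\mathbb E_t$, so $A_t$ is diagonal. Let $Y=X-a_t$ and $\mu_j=\mathbb E_tY_j^3$. Then

$$\Gamma_tv=a_t(A_tv)^\top+(A_tv)a_t^\top+\operatorname{diag}(\mu_jv_j). \tag{13}$$

Conditional expectation is a contraction in $L^r$. Comparing $a_t$ with the predictors $0$ and $\theta_t/t$ therefore gives, for $r\ge2$,

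$$[Y_j]_r\lesssim r\min(\lambda_j,1/t)^{1/2}\lesssim r\,(\omega_j/t)^{1/2}.$$

Thus $[(A_t)_{jj}]_q\lesssim q^2\omega_j/t$ and $[\mu_j]_q\lesssim q^3(\omega_j/t)^{3/2}$. Since $\omega_j\le\min(1,t\lambda_j)$, Minkowski's inequality yields

$$\big[\|S^{-1/2}A_t\|_F\big]_q\lesssim q^2,\qquad\big[\|\Omega_tA_t\|_F\big]_q\lesssim\frac{q^2}{\sqrt t},\qquad\Big[\Big(\sum_j\frac{\mu_j^2}{\omega_j^2}\Big)^{1/2}\Big]_q\lesssim\frac{q^3}t .$$

By (12), $[|\Omega_ta_t|]_q\lesssim q^{5/2}$. Bounding a maximum by a sum of $q$th powers, we also get, for $t\le t_*$,

$$\big[\|\Omega_tA_t\|\big]_q\lesssim\frac{q^2}t\Big(\sum_j\omega_j^{q/2}\Big)^{1/q}\le\frac{q^2\,t_*^{1/q}}t\lesssim\frac{q^2}t .$$

Apply $\Psi_t$ to (13) and use Hölder's inequality. This gives (3), even with $\Lambda=C\ell^{9/2}$. ∎

The second lemma is used in Step 4 of the proof of Theorem 1. It does not involve the smallest eigenvalue of the mean.

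**Lemma 2.** *Let $T=\sum_iQ_i$, where the $Q_i$ are independent positive semidefinite operators on a finite-dimensional Euclidean space, with $\|Q_i\|\le1$. Suppose that $\overline T=\mathbb ET$ has trace at most $N$, where $N\ge3$. Then, with probability at least $1-N^{-4}$,*

$$\|T^{1/2}-\overline T^{1/2}\|\le C(\log N)^{3/2}.$$

**Proof.** We use Bernstein's inequality with intrinsic dimension [21, Theorem 7.7.1]. If the $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq V$, then

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big),\qquad x\ge\|V\|^{1/2}+b/3 .$$

Let $q=C\log N$ with $C$ large, and put $s_0=8q$ and $s_1=Ns_0$. For $s\ge s_0$, take

$$Y_i=(\overline T+s)^{-1/2}(Q_i-\mathbb EQ_i)(\overline T+s)^{-1/2}.$$

Then $\|Y_i\|\le1/s$ and $\sum_i\mathbb EY_i^2\preceq s^{-1}\overline T(\overline T+s)^{-1}$. Raise the top eigenvalue of this last operator to $1/s$, and call the result $V$. Then $\|V\|=1/s$ and $\operatorname{tr}V/\|V\|\le2N$. With $x=\sqrt{q/s}$, the failure probability is at most $16Ne^{-q/3}$.

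Take a union bound over the values $s=2^js_0\le s_1$. With probability at least $1-N^{-4}$,

$$\pm(T-\overline T)\preceq\sqrt{2q/s}\,(\overline T+s)\qquad\text{for all }s\in[s_0,s_1]. \tag{14}$$

On this event, we bound $g(s)=\|(\overline T+s)^{-1}-(T+s)^{-1}\|$ in three ranges.

- For $s\le s_0$, we have $g(s)\le1/s$.
- For $s_0\le s\le s_1$, (14) and $\sqrt{2q/s}\le1/2$ give $g(s)\le2\sqrt{2q}\,s^{-3/2}$.
- For $s\ge s_1$, (14) at $s_1$ gives $g(s)\le\|T-\overline T\|/s^2\le2\sqrt{2qs_1}/s^2$.

Finally,

$$T^{1/2}-\overline T^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\big\{(\overline T+s)^{-1}-(T+s)^{-1}\big\}\,\mathrm ds .$$

The three ranges contribute at most $C\sqrt q$, $C\sqrt q\log N$ and $C\sqrt q$, respectively. ∎

## Appendix B. Acronyms

| Acronym | Meaning |
|---|---|
| i.i.d. | independent and identically distributed |
| KMT | Komlós–Major–Tusnády |
| SMN | symmetric matrix-variate normal |
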